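# The Limit Constant for Maxima of Partial Sums and a Converse to the Bracketing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a countable class of Borel functions from $R^d$ to $[0,1]$. Let $\{T_k\}$ and $\{X_k\}$ be mutually independent, jointly ergodic stationary sequences, where $T_k$ has law $\mu$ and $X_k$ has mean zero. Smythe asked, for classes of sets, which values
$$C=\lim_n n^{-1}\sup_{f\in\mathcal F}\sum_{k\le n}X_kf(T_k)$$
can take. For i.i.d. $\{T_k\}$ we show that $C=\kappa EX_1^+$, where for a class of sets $\kappa$ is the supremum of the masses of sets whose random samples are almost surely shattered. Over all stationary $\{T_k\}$ with marginal $\mu$, the largest value is $\beta EX_1^+$, where $\beta$ is the infimum of the scales at which $\mathcal F$ has finite $L^1(\mu)$ bracketing number. This value is attained by a sequence that is $\rho$-mixing at any prescribed positive rate and, if $\mu$ has no atoms, by a reversible Markov chain with a spectral gap. Finite bracketing numbers are therefore necessary for a uniform strong law to hold for all such sequences. For upper layers and for convex sets we prove that $\kappa=\beta$ and identify the common value.

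*AMS subject classifications.* Primary 60F15; secondary 60G10, 62G08.

*Key words and phrases.* Maxima of partial sums, subadditive processes, bracketing, shattering, mixing sequences, upper layers, monotone regression.

## 0. Introduction

By a *design* we mean a stationary sequence $\{T_k\}$ in $R^d$. Its marginal law is denoted by $\mu$. The *noise* $\{X_k\}$ is a real sequence, independent of the design, of one of two kinds:

(0.1) the $X_k$ are independent and centered, and $\int_0^\infty\sup_kP\{|X_k|>y\}\,dy<\infty$;

(0.2) $\{X_k\}$ is stationary and ergodic, and $EX_1=0$.

Throughout, $\mathcal F$ is a nonempty countable class of Borel functions from $R^d$ to $[0,1]$, and
$$M_n=\sup_{f\in\mathcal F}\sum_{k=1}^nX_kf(T_k),\qquad D_n=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{k=1}^nf(T_k)-\int f\,d\mu\Big|.\tag{0.3}$$

Sets are identified with their indicators. For a class of sets, $M_n$ depends only on the traces of the class on finite sets, so two important uncountable classes are covered. One is the class of *upper layers*, the sets that are increasing for the coordinatewise order. It has the same traces as the finite unions of open upper orthants with rational corners. The other is the class of convex sets, which has the same traces as the rational polytopes. We always use these countable versions, with the empty set included.

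If (0.2) holds and the pairs $(T_k,X_k)$ form an ergodic sequence, the theorem of Kingman (1968) gives a constant $C$ such that $M_n/n\to C$ a.s. and in mean. Both assumptions are understood whenever we write $C$. Joint ergodicity is automatic if the design is mixing, or if the design is ergodic and the noise is i.i.d.

Smythe (1980) studied $M_n$ because it governs the consistency of least squares in monotone regression. For upper layers and i.i.d. designs, he proved that $M_n/n\to0$ if the continuous part of $\mu$ gives no mass to the boundary of any upper layer. He then introduced $C$ for general classes and stationary designs. His examples gave only the values $0$ and $EX_1^+$, and he asked which intermediate values occur. We answer the following form of his question:

(0.4) Given $\mathcal F$ and $\mu$, what is $C$ for the i.i.d. design, and what can it be for other designs?

The answer involves two numbers.

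**DEFINITION 0.1.** A *band* is a pair $(u,v)$ of Borel functions with $0\le u\le v\le1$. Its *width* is $\int(v-u)\,d\mu$. It is *shattered at* $(t_1,\dots,t_n)$ if, for every $\varepsilon>0$ and $w\in\{0,1\}^n$, some $f\in\mathcal F$ satisfies
$$f(t_i)>v(t_i)-\varepsilon\ \text{ when }w_i=1,\qquad f(t_i)<u(t_i)+\varepsilon\ \text{ when }w_i=0.$$
Let $\kappa=\kappa(\mathcal F,\mu)$ be the supremum of the widths of bands that are shattered $\mu^n$-a.e. for every $n$.

**DEFINITION 0.2.** A *bracket* is a set $\{f:g\le f\le h\}$, where $(g,h)$ is a band. Let $\beta=\beta(\mathcal F,\mu)$ be the infimum of those $\varepsilon$ for which $\mathcal F$ is covered by finitely many brackets of width at most $\varepsilon$.

In Section 1 we prove that for i.i.d. designs
$$C=\kappa\,EX_1^+.\tag{0.5}$$
Thus the noise enters only through $EX_1^+$. For absolutely regular designs the right side of (0.5) is an upper bound.

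Section 2 contains the main construction. It shows that
$$\max\{C:\ \text{the design has marginal }\mu\}=\beta\,EX_1^+,\tag{0.6}$$
and that the maximum is reached by a design whose maximal correlations lie below any given positive sequence. For that design $\liminf D_n\ge\beta/2$. The condition $\beta=0$ is the classical sufficient condition of Blum (1955) and DeHardt (1971) for $D_n\to0$. Once this very weak dependence is allowed, it is also necessary, for each $\mathcal F$ and each $\mu$.

In Section 3 we show that, for i.i.d. noise, the values of $C$ fill exactly the interval $[0,\beta EX_1^+]$. We compute $\kappa$ and $\beta$ for upper layers and convex sets, where they agree. In general they are subject only to $0\le\kappa\le\beta\le1$.

The closest earlier work concerns mainly whether such limits vanish. For i.i.d. sampling, Talagrand (1987) showed that $D_n$ fails to tend to zero exactly when shattering occurs on a set of positive mass. Shattered bands appear in the nonfalsifiability theorems of Vapnik and Chervonenkis, which also relate the mass of a shattered set to the limiting entropy per observation; see Vapnik (1998, Chapter 3). What (0.5) adds is the exact value, and chiefly the upper bound. The measures for which $D_n\to0$ under i.i.d. sampling were characterized by Wright (1981) for layers and by Elker, Pollard and Stute (1979) for convex sets. Wright also deduced a strong law for $M_n$.

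For dependent sampling, Nobel and Dembo (1993) proved that a uniform strong law passes from the i.i.d. design to absolutely regular designs. Adams and Nobel (2013) constructed a class for which it does not pass to all ergodic designs with the same marginal; see also Nobel (1995). Adams and Nobel (2010, 2012) proved the uniform ergodic theorem and finite bracketing for countable Vapnik–Chervonenkis classes. Van Handel (2013) showed that a bounded separable class obeys the uniform law for *every* marginal if and only if it has finite bracketing numbers for *every* marginal. In (0.6) the marginal is fixed, every class with $\beta>0$ yields a counterexample, and the size of the failure is found exactly.

## 1. Independent and absolutely regular designs

A design is *absolutely regular* if the total variation distance between the joint law of $\{T_k\}_{k\le0}$ and $\{T_k\}_{k\ge m}$ and the product of their laws tends to zero as $m\to\infty$. For such a design and fixed $r$, the law of $(T_{k_1},\dots,T_{k_r})$ tends to $\mu^r$ in total variation as the smallest distance between the indices tends to infinity.

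**THEOREM 1.1.**

(a) *If the law of $(T_1,\dots,T_n)$ is absolutely continuous with respect to $\mu^n$ for every $n$, then $C\ge\kappa EX_1^+$.*

(b) *If the design is absolutely regular, then $C\le\kappa EX_1^+$.*

(c) *If the design is i.i.d. and the noise satisfies* (0.1) *or* (0.2), *then*
$$\frac1n\Big(M_n-\kappa\sum_{k=1}^nEX_k^+\Big)\to0\quad\text{a.s.}$$

**PROOF.** Suppose that $(u,v)$ is shattered at $(T_1,\dots,T_n)$. Taking $w_k=1$ exactly when $X_k>0$, and letting $\varepsilon\to0$, we get
$$M_n\ge\sum_{k=1}^n\big(X_k^+v(T_k)-X_k^-u(T_k)\big).\tag{1.1}$$
Since $EX_k^-=EX_k^+$, the hypothesis of (a) gives
$$EM_n\ge\kappa\sum_{k=1}^nEX_k^+\qquad\text{for every }n,\tag{1.2}$$
under either (0.1) or (0.2). This proves (a).

Now let the design be absolutely regular. We show, for either kind of noise, that
$$\limsup_n\frac1n\Big(EM_n-\kappa\sum_{k=1}^nEX_k^+\Big)\le0.\tag{1.3}$$
Enumerate $\mathcal F$, and let $f_n$ be the first member whose sum in (0.3) exceeds $M_n-1$. Consider the random probability measures
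$$\nu_n=\frac1n\sum_{k=1}^n\delta_{(T_k,\,X_k,\,f_n(T_k))}$$
on $R^d\times R\times[0,1]$, with coordinates $(t,x,y)$. Let $\lambda_n$ be the average of the laws of $X_1,\dots,X_n$.

The $X_k$ are uniformly integrable. Hence the mean measures $E\nu_n$ are tight, and so are the laws of the $\nu_n$. Pass to a subsequence that realizes the upper limit in (1.3), along which $\lambda_n\to\lambda$ weakly and $\nu_n$ converges in distribution to a random probability measure $\nu$. By uniform integrability, $\int x\,d\lambda=0$ and
$$\frac1n\sum_{k=1}^nEX_k^+\to\int x^+d\lambda,\qquad \frac{EM_n}n\to E\int xy\,d\nu.\tag{1.4}$$

We need two facts about $\nu$. The first is that its $(t,x)$-marginal is a.s. $\mu\times\lambda$. Let $g$ and $h$ be bounded and continuous. The covariances of $\{g(T_k)\}$ tend to zero, so
$$\frac1n\sum_{k=1}^n\Big(g(T_k)-\int g\,d\mu\Big)h(X_k)\to0\quad\text{in }L^2.$$
Also $n^{-1}\sum_{k\le n}h(X_k)-\int h\,d\lambda_n\to0$ in probability. Therefore $\int g(t)h(x)\,d\nu=\int g\,d\mu\int h\,d\lambda$ a.s., and countably many such products determine the marginal.

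For the second fact, given $\mathbf t=(t_1,\dots,t_r)$, let $K(\mathbf t)$ be the closure of $\{(f(t_1),\dots,f(t_r)):f\in\mathcal F\}$. We claim that almost surely, for every $r$,
$$(y_1,\dots,y_r)\in K(\mathbf t)\qquad\nu^r\text{-a.e.}\tag{1.5}$$
Fix an open rational box $O\subset R^r$. Let $B=\{\mathbf t:K(\mathbf t)\cap O=\emptyset\}$, which is a Borel set. Let $\varphi\ge0$ be a bounded continuous function that is positive exactly on $O$. All the $y$-coordinates in $\nu_n$ come from one member of $\mathcal F$, so
$$E\int1_B(\mathbf t)\varphi(\mathbf y)\,d\nu_n^r=0.\tag{1.6}$$

The measures $E\nu_n^r$ converge weakly to $E\nu^r$. The $\mathbf t$-marginal of $E\nu_n^r$ is the average of the laws of $(T_{k_1},\dots,T_{k_r})$ over all $k_1,\dots,k_r\le n$. It converges *in total variation* to $\mu^r$, which is the $\mathbf t$-marginal of $E\nu^r$. We may therefore approximate $1_B$ in $L^1(\mu^r)$ by continuous functions with values in $[0,1]$ and pass to the limit in (1.6). Thus $\nu^r\{\mathbf t\in B,\ \mathbf y\in O\}=0$ a.s. Taking the union over $O$ gives (1.5).

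Fix a realization of $\nu$ with both properties. Let $u(t)$ and $v(t)$ be the least and greatest points in the support of the conditional law of $y$ given $t$. By (1.5), for $\mu^r$-a.e. $\mathbf t$ the closed set $K(\mathbf t)$ contains the product of the $r$ conditional supports. In particular it contains $\prod_i\{u(t_i),v(t_i)\}$. So $(u,v)$ is shattered $\mu^r$-a.e. for all $r$, and its width is at most $\kappa$. Consequently
$$\int xy\,d\nu\le\iint\big(x^+v(t)-x^-u(t)\big)\,d\mu\,d\lambda\le\kappa\int x^+d\lambda.$$
Together with (1.4), this proves (1.3) and (b). Part (c) under (0.2) follows from (a) and (b).

For (c) under (0.1), it remains by (1.2) and (1.3) to show that $(M_n-EM_n)/n\to0$ a.s. If $X_k$ is replaced by $X_k1_{\{|X_k|\le N\}}$, this follows from the bounded differences inequality (McDiarmid (1989)) and the Borel–Cantelli lemma. The replacement changes $M_n/n$ by at most $n^{-1}\sum_{k\le n}|X_k|1_{\{|X_k|>N\}}$. By the strong law for sequences of type (0.1), both the mean and the a.s. upper limit of this quantity are at most $\sup_kE|X_k|1_{\{|X_k|>N\}}$. This bound tends to zero as $N\to\infty$. ∎

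A class of sets *shatters* $(t_1,\dots,t_n)$ if it realizes all $2^n$ patterns of membership. Call a Borel set $S$ *free* if, for every $n$, $\mu^n$-almost every point of $S^n$ is shattered.

**COROLLARY 1.2.** *For a class of sets, $\kappa=\sup\{\mu(S):S\text{ is free}\}$.*

**PROOF.** If $(u,v)$ is shattered a.e., then $S=\{u<v\}$ is free, since $v>0$ and $u<1$ on $S$. Its mass is at least the width of the band.

Conversely, let $S$ be free. Take an i.i.d. design and independent fair signs $X_k$. Choose the first set in the class that contains, among the $T_k\in S$ with $k\le n$, exactly those with $X_k=1$. This choice does not use the remaining signs, which therefore contribute zero to the expected sum. Hence $EM_n\ge n\mu(S)/2$, and Theorem 1.1 gives $\kappa\ge\mu(S)$. ∎

## 2. The least favorable design

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square integrable variables measurable with respect to them. Put
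$$\rho^*(n)=\sup\rho\big(\sigma(T_k:k\in G),\ \sigma(T_k:k\in G')\big),$$
where $G$ and $G'$ range over sets of integers at distance at least $n$. This dominates the usual $\rho$-mixing and strong mixing coefficients.

**THEOREM 2.1.** *Let $\mathcal F$ and $\mu$ be given.*

(a) *For every design with marginal $\mu$ that is jointly ergodic with the noise, $C\le\beta EX_1^+$.*

(b) *Let $a_1,a_2,\dots$ be positive numbers. There is a design with marginal $\mu$ and $\rho^*(n)\le a_n$ for all $n$, such that*
$$C=\beta EX_1^+\ \text{ for every noise satisfying (0.2)},\qquad\liminf_nD_n\ge\beta/2\ \text{ a.s.}\tag{2.1}$$

(c) *Suppose that $\mu$ has no atoms and $0<p<1$. Then* (2.1) *also holds for a stationary reversible Markov chain with marginal $\mu$ whose transition operator has norm at most $p$ on the functions of mean zero in $L^2(\mu)$.*

Applying (a) to the i.i.d. design shows that $\kappa\le\beta$. When $\kappa<\beta$, positivity of the $a_n$ cannot be dropped. Indeed, a design with $\rho^*(n)=0$ for some $n$ is absolutely regular, and Theorem 1.1(b) applies to it.

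**COROLLARY 2.2.** *Fix positive numbers $a_n\to0$ and a noise satisfying* (0.2) *with $EX_1^+>0$. For designs with marginal $\mu$, the following are equivalent:*

(i) *$\beta=0$;*

(ii) *$D_n\to0$ a.s. for every ergodic design;*

(iii) *$D_n\to0$ a.s. for every design with $\rho^*(n)\le a_n$ for all $n$;*

(iv) *$M_n/n\to0$ a.s. for every design with $\rho^*(n)\le a_n$ for all $n$.*

The implication from (i) to (ii) is the Blum–DeHardt argument: apply the ergodic theorem to the endpoints of finitely many brackets. Clearly (ii) implies (iii), and the remaining implications follow from Theorem 2.1.

The proof of the theorem uses two lemmas. The first extracts a band by weak compactness. Adams and Nobel (2010) and van Handel (2013) use weak limits of boundaries in a similar way. Qualitatively, the conclusion is the failure of Bourgain's property; compare Cascales and Rodríguez (2005).

**LEMMA 2.3.** *There are a band $(u,v)$ of width at least $\beta$ and a number $c$ with the following property.*

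(2.2) *For every $\varepsilon>0$ and all non-null Borel sets $P_1,\dots,P_m$, there is $f\in\mathcal F$ such that $|\int f\,d\mu-c|<\varepsilon$ and all the sets $P_i\cap\{f>v-\varepsilon\}$ and $P_i\cap\{f<u+\varepsilon\}$ are non-null.*

**PROOF.** For a finite Borel partition $\pi$, let $f_\pi$ and $f^\pi$ equal the essential infimum and supremum of $f$ on each non-null cell. Since $\mathcal F$ is countable, $f_\pi\le f\le f^\pi$ for all $f\in\mathcal F$ outside a single null set. Round these step functions outward to a fine grid, and give them the values $0$ and $1$ on the null set. This produces finitely many brackets covering $\mathcal F$. Hence $\sup_f\int(f^\pi-f_\pi)\,d\mu\ge\beta$.

For each $\pi$ and each integer $j\ge1$, choose $f$ with $\int(f^\pi-f_\pi)\,d\mu>\beta-1/j$. Direct the pairs $(\pi,j)$ by refinement of $\pi$ and increase of $j$. The triples $(f_\pi,f^\pi,\int f\,d\mu)$ form a bounded net in $L^2(\mu)\times L^2(\mu)\times R$. Let $(u,v,c)$ be a weak cluster point. After modification on a null set, $(u,v)$ is a band of width at least $\beta$.

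Given $\varepsilon$ and the $P_i$, choose a partition such that each $P_i$ is a union of cells and $u,v$ oscillate by less than $\varepsilon/2$ on each cell. Some term of the net, with a finer partition $\pi$, satisfies $|\int f\,d\mu-c|<\varepsilon$ and
$$\int_{P_i}f^\pi d\mu>\int_{P_i}(v-\varepsilon/2)\,d\mu,\qquad\int_{P_i}f_\pi\,d\mu<\int_{P_i}(u+\varepsilon/2)\,d\mu$$
for all $i$. By the first inequality, on some non-null cell in $P_i$ the essential supremum of $f$ exceeds the average of $v-\varepsilon/2$. So $f>v-\varepsilon$ on a non-null part of that cell. The second inequality is used in the same way. ∎

The sets supplied by (2.2) may have very small measure, and an independent sample may miss them. The next lemma packs such sets into groups that cover half of the space. Design points can then be sent to a common group without changing their marginal law.

**LEMMA 2.4.** *Suppose that $\mu$ has no atoms and $(u,v,c)$ satisfies* (2.2). *Let $r\ge2$, and let $\pi$ be a finite partition into non-null Borel sets. There are Borel functions $J$, with finitely many nonnegative integer values, and $I$, with values in $\{1,\dots,r\}$, such that:*

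(i) *under $\mu$, the variables $J,I$ and the partition $\pi$ are mutually independent, $I$ is uniform, each value of $J$ has positive probability, and $\mu\{J\ne0\}=1/2$;*

(ii) *for each value $j\ne0$ of $J$ and each $w\in\{0,1\}^r$, some $f\in\mathcal F$ satisfies $|\int f\,d\mu-c|<1/r$ and, for every $i$, throughout $\{J=j,\ I=i\}$,*
$$f>v-1/r\ \text{ if }w_i=1,\qquad f<u+1/r\ \text{ if }w_i=0.\tag{2.3}$$

**PROOF.** A *group of size* $\delta>0$ is a family of disjoint Borel sets $B_{P,i}\subset P$, for $P\in\pi$ and $i\le r$, with two properties. First, $\mu(B_{P,i})=\delta\mu(P)$. Second, for each $w$ there is $f\in\mathcal F$ with $|\int f\,d\mu-c|<1/r$ that satisfies (2.3) on every $B_{P,i}$.

Any choice of non-null Borel sets $R_P\subset P$ contains a group. To see this, divide each $R_P$ into $r$ non-null pieces. Take the $2^r$ patterns $w$ in turn. For each, apply (2.2) with $\varepsilon=1/r$ to all the current pieces, and keep the part of each piece on which (2.3) holds. All pieces remain non-null. Since $\mu$ has no atoms, they can finally be shrunk to a common relative measure $\delta$.

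Take a maximal family of mutually disjoint groups. It is countable; let the sizes be $\delta_1,\delta_2,\dots$. The uncovered proportion of every cell is the same number $1-r\sum_j\delta_j$. By maximality and the preceding paragraph, this number is zero.

Keep finitely many groups, shrinking one if necessary, so that $r\sum_j\delta_j=1/2$. Put $(J,I)=(j,i)$ on the sets $B_{P,i}$ of the $j$th group. Divide the rest of each cell into $r$ parts of equal measure, and put $(J,I)=(0,i)$ on the $i$th part. With $\delta_0=1/(2r)$ we have
$$\mu(P\cap\{J=j,\ I=i\})=\delta_j\,\mu(P)$$
for all $P,j,i$, which gives (i). Property (ii) holds by construction. ∎

We shall combine infinitely many independent processes, a device familiar from examples that separate $\rho$-mixing from absolute regularity; see Bradley (2005). It rests on the following theorem of Csáki and Fischer (1963). If the countably many $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then
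$$\rho\Big(\bigvee_i\mathcal A_i,\ \bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i).\tag{2.4}$$

**PROOF OF THEOREM 2.1.** If finitely many brackets $(g_j,h_j)$ of width at most $\varepsilon$ cover $\mathcal F$, then
$$M_n\le\max_j\sum_{k=1}^n\big(X_k^+h_j(T_k)-X_k^-g_j(T_k)\big).$$
The ergodic theorem gives $C\le\varepsilon EX_1^+$, which proves (a).

Take $(u,v,c)$ from Lemma 2.3. In proving (b) we may assume that $\mu$ has no atoms. Otherwise, work on $R^d\times[0,1]$ with the product of $\mu$ and Lebesgue measure, let all functions depend on the first factor only, and project the resulting design. Property (2.2) persists: for a non-null set in the product, apply it to the set of $t$ whose section is non-null. Projection does not increase $\rho^*$.

*The design.* Choose integers $r_1,r_2,\dots\ge2$ among which every $r\ge2$ occurs infinitely often. Apply Lemma 2.4 successively. At stage $s$ use $r=r_s$ and the partition generated by the functions from earlier stages, and call the result $(J_s,I_s)$. Under $\mu$, the functions $J_1,I_1,J_2,I_2,\dots$ are mutually independent. Write $\mathbf J=(J_1,J_2,\dots)$.

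Below we choose stationary *label processes* $\{L_k^s\}_{k\in Z}$, independent for different $s$, such that $L_k^s$ has the law of $J_s$ and
$$P\{L_1^s=\dots=L_{r_s}^s\ne0\}\ge\eta(r_s)>0.\tag{2.5}$$
It is essential that the bound depends on $s$ only through $r_s$.

Put $\mathbf L_k=(L_k^1,L_k^2,\dots)$. Given all the labels, draw the $T_k$ independently from the conditional laws $\mu(\,\cdot\mid\mathbf J=\mathbf L_k)$. We may write $T_k=\Phi(\mathbf L_k,V_k)$, where $\Phi$ is Borel and the $V_k$ are i.i.d. uniform variables independent of the labels. This design is stationary with marginal $\mu$, and $\mathbf J(T_k)=\mathbf L_k$ a.s. Since $(I_s)$ is independent of $\mathbf J$ under $\mu$, the variables $I_s(T_k)$ are uniform, mutually independent, and independent of the labels.

*Shattering.* Fix $r$. For the infinitely many $s$ with $r_s=r$, the events
$$\{L_1^s=\dots=L_r^s\ne0,\quad I_s(T_k)=k\text{ for }k=1,\dots,r\}$$
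are independent and have probability at least $\eta(r)r^{-r}$. Almost surely one of them occurs. By Lemma 2.4(ii), every pattern is then realized at $(T_1,\dots,T_r)$ with error $1/r$.

This holds for all $r$. Hence, almost surely, $(u,v)$ is shattered at $(T_1,\dots,T_n)$ for every $n$, by functions whose integrals are arbitrarily close to $c$. It follows that (1.1) holds and that
$$D_n\ge\max\Big\{\frac1n\sum_{k=1}^nv(T_k)-c,\ \ c-\frac1n\sum_{k=1}^nu(T_k)\Big\}\ge\frac1{2n}\sum_{k=1}^n(v-u)(T_k).$$
If the design is mixing, the ergodic theorem and (a) now give (2.1). It remains to choose the labels.

*Labels for* (c). At each time, let $L^s$ keep its value with probability $p$ and otherwise be redrawn from the law of $J_s$. Then (2.5) holds with $\eta(r)=p^{r-1}/2$. The sequence $\{\mathbf L_k\}$ is a reversible Markov chain. So is $\{T_k\}$, because $T_k$ determines $\mathbf L_k$.

For centered $g$ and $h$ we have $Eg(L_0^s)h(L_1^s)=p\,Eg(L_0^s)h(L_0^s)$. By (2.4), the maximal correlation of $T_0$ and $T_1$ is at most $p$. This is the required bound on the transition operator, and it implies that the chain is mixing.

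*Labels for* (b). At a stage with $r_s=r$, put $p_r=r^{-1}\min(1,a_1,\dots,a_r)$. Take independent variables $W_m$ and $W_m'$, $m\in Z$, with the law of $J_s$. For each pair $(k,m)$ with $1\le k-m\le r$, let site $k$ *see* $W_m$ with probability $p_r$, independently of everything else. Let $L_k^s$ be the $W_m$ of least index that $k$ sees, or $W_k'$ if it sees none.

This process is stationary and has the right marginal. If each of the sites $1,\dots,r$ sees $W_0$ and nothing else, all their labels equal $W_0$. So (2.5) holds with
$$\eta(r)=\tfrac12\big(p_r(1-p_r)^{r-1}\big)^r.$$

Let $G$ and $G'$ be at distance at least $n$. Fix a stage $s$ and an index $m$. Let $\mathcal A_{s,m}$ record which sites of $G$ see $W_m$, together with the value of $W_m$ if any of them does. Define $\mathcal B_{s,m}$ likewise for $G'$. If $r\le n$, one of these fields is trivial.

Suppose that $r>n$. Let $H$ be the event that some site of $G$ sees $W_m$. It is independent of $W_m$, and $P(H)\le rp_r\le a_n$. If $\xi$ is centered, square integrable and $\mathcal A_{s,m}$-measurable, then $E(\xi1_{H^c}\mid W_m)$ is constant. Therefore
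$$\operatorname{Var}E(\xi\mid W_m)\le E\big[E(\xi1_H\mid W_m)^2\big]\le a_nE\xi^2.$$
The same bound holds for $\mathcal B_{s,m}$. The two fields are conditionally independent given $W_m$, so the Cauchy–Schwarz inequality gives $\rho(\mathcal A_{s,m},\mathcal B_{s,m})\le a_n$.

The fields $\mathcal A_{s,m}\vee\mathcal B_{s,m}$ are independent over $(s,m)$. The remaining variables $W_k'$ and $V_k$ are independent of these and of one another, and each is used at one site only. Thus (2.4) gives $\rho^*(n)\le a_n$. We may decrease the $a_n$ at the outset so that they tend to zero, and the design is then mixing. ∎

## 3. The values of the constant

We first fill in the range below the maximum (0.6).

**THEOREM 3.1.** *Let $\mathcal F$ and $\mu$ be given.*

(a) *For any noise satisfying* (0.2) *and any positive $a_n$, every number in $[\kappa EX_1^+,\beta EX_1^+]$ is the value of $C$ for a design with marginal $\mu$ and $\rho^*(n)\le a_n$.*

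(b) *For centered i.i.d. noise, the values of $C$ over all ergodic designs with marginal $\mu$ form exactly the interval $[0,\beta EX_1^+]$. Each is attained by a mixing design.*

**PROOF.** Let $\{T_k\}$ be the design of Theorem 2.1(b), and let $\{T_k'\}$ be an independent mixing design with marginal $\mu$. Take further independent uniform variables $U_k$. Put $T_k^\theta=T_k$ if $U_k\le\theta$, and $T_k^\theta=T_k'$ otherwise. Each of these designs is mixing and has marginal $\mu$. Changing the $k$th design point changes $M_n$ by at most $|X_k|$, so
$$|C(\theta)-C(\theta')|\le|\theta-\theta'|\,E|X_1|.$$
Hence every value between $C(0)$ and $\beta EX_1^+$ occurs.

For (a), take $\{T_k'\}$ i.i.d., and use Theorem 1.1 and (2.4).

For (b), note that $EM_n\ge0$, so it is enough to find a mixing design with $C=0$. Take $T_k'=Z_{R_k}$, where $\{Z_z\}$ is i.i.d. with law $\mu$ and $\{R_k\}$ is an independent two-sided simple random walk. This sequence is stationary. It is mixing because two distant windows of fixed length use independent increments and, with probability tending to one, disjoint sets of sites. For this design,
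$$M_n\le\sum_z\Big|\sum_{k\le n:\,R_k=z}X_k\Big|.$$
Given $\varepsilon>0$, there is $N$ with $E|X_1+\dots+X_l|\le\varepsilon l+N$ for all $l$. The expected number of sites visited by time $n$ is $o(n)$. Thus $EM_n\le\varepsilon n+o(n)$, and $C=0$. ∎

For the two classes that Smythe considered, no design gives a larger constant than the i.i.d. one.

**THEOREM 3.2.** *Let $\mu$ be any Borel probability measure on $R^d$.*

(a) *For upper layers, $\kappa=\beta=\max\mu(S)$, the maximum being over Borel sets $S$ such that*
$$\mu^2\{(s,t)\in S^2:s\le t\}=0.\tag{3.1}$$

(b) *For convex sets, $\kappa=\beta=\max\mu(S)$, the maximum being over Borel sets $S$ such that*
$$\mu^{d+2}\{(t_0,\dots,t_{d+1})\in S^{d+2}:t_0\in\operatorname{conv}(t_1,\dots,t_{d+1})\}=0.\tag{3.2}$$

*In both cases $C\le\kappa EX_1^+$ for every design jointly ergodic with the noise, with equality for the i.i.d. design.*

**PROOF.** Upper layers shatter a finite sequence exactly when no term is below another. Convex sets shatter it exactly when no term lies in the convex hull of the others. With Carathéodory's theorem, this shows that (3.1) and (3.2) describe the free sets of the two classes.

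Let $S=\{u<v\}$ for the band of Lemma 2.3, so that $\mu(S)\ge\beta$. By Corollary 1.2 and the inequality $\kappa\le\beta$, it suffices to show that $S$ is free. We use the following consequence of (2.2).

(3.3) Given finitely many non-null Borel subsets of $S$, some set in the class meets each of them and contains none of them.

To obtain (3.3), shrink the subsets so that $v-u\ge\varepsilon$ on them for some $\varepsilon>0$, and apply (2.2) with this $\varepsilon$.

(a) Suppose that (3.1) fails. Let $\Gamma$ be the countable set consisting of the rationals and the atoms of the coordinate marginals of $\mu$. For almost every pair $(s,t)$, any coordinate in which $s$ and $t$ agree has its value in $\Gamma$. So almost every pair with $s\le t$ satisfies $s\le q\le t$ for some $q\in\Gamma^d$. For one such $q$, both $S\cap\{s\le q\}$ and $S\cap\{t\ge q\}$ are non-null. An upper layer that meets the first set contains the second, contrary to (3.3).

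(b) Suppose that (3.2) fails. Then for some $m\le d+1$ the following condition holds on a non-null subset of $S^{m+1}$:

(3.4) $t_1,\dots,t_m$ are affinely independent, and $t_0$ is a convex combination of them with positive coefficients.

Up to a null set, $S$ is a countable disjoint union of Borel pieces, each lying in an affine flat and meeting every proper subflat in a null set. To obtain the pieces, remove first the atoms, then the lines of positive remaining mass, and so on. Choose pieces $S_0,\dots,S_m$, not necessarily distinct, such that (3.4) holds on a non-null subset of their product. Let $F_0,\dots,F_m$ be their flats.

By Fubini's theorem, for a non-null set of affinely independent $(t_1,\dots,t_m)\in S_1\times\dots\times S_m$, the affine hull of these points meets $S_0$ in a non-null set. That hull then contains $F_0$.

Fix $z\in F_0$. For affinely independent $t_i$, the point $z$ lies in their affine hull exactly when all minors of order $m+1$ vanish in the matrix with columns $(1,z),(1,t_1),\dots,(1,t_m)$. Each minor is affine in each $t_i$. An affine function on $F_i$ that vanishes on a non-null subset of $S_i$ is identically zero. By Fubini's theorem and induction on the number of variables, the minors therefore vanish throughout $F_1\times\dots\times F_m$.

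Thus $F_0$ lies in the affine hull of *every* affinely independent choice of $t_i\in F_i$. Barycentric coordinates are continuous, so (3.4) defines a relatively open subset of $F_0\times\dots\times F_m$. This subset is a countable union of products of relatively open balls. Hence it contains a product $P_0\times\dots\times P_m$ of non-null subsets of $S$. A convex set that meets $P_1,\dots,P_m$ contains $P_0$, again contrary to (3.3). ∎

For example, let $\mu$ put mass $\theta$ uniformly on the segment from $(0,1)$ to $(1,0)$ and mass $1-\theta$ uniformly on the unit square. The segment satisfies (3.1). If $\theta<1$, no subset of the square with positive area does, as one sees at a density point. So for upper layers and the i.i.d. design, $C=\theta EX_1^+$.

Condition (3.1) cannot be replaced by the requirement that $S$ be an antichain. Let $\mu$ be the law of $(U,1-U,V)$, with $U,V$ independent and uniform. Every Borel antichain is null, since it meets each vertical line at most once. Nevertheless $\kappa=1$.

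Theorem 3.2 also gives a lower bound in monotone regression. When the regression function is zero, the least squares fit $\hat\theta$ is the projection of $(X_1,\dots,X_n)$ on the cone of vectors that are monotone on the design. Hence $M_n\le n^{1/2}\|\hat\theta\|$ for the class of upper layers. For an i.i.d. design and noise satisfying (0.2), it follows that
$$\liminf_n n^{-1}\|\hat\theta\|^2\ge(\kappa EX_1^+)^2\quad\text{a.s.}$$

We end by showing that the equality $\kappa=\beta$ is special to classes such as these.

**THEOREM 3.3.** *Let $\mu$ be Lebesgue measure on $[0,1)$, and let $0\le\kappa_0\le\beta_0\le1$. There is a countable class of finite unions of intervals with $\kappa=\kappa_0$ and $\beta=\beta_0$.*

**PROOF.** In the factorial expansion $t=\sum_{j\ge2}d_j/j!$, the events $\{d_j=0\}$ are independent and have probabilities $1/j$. Let $B_j$ be their images under the increasing affine map of $[0,1)$ onto $[\kappa_0,\beta_0)$. If $\kappa_0=\beta_0$, let $B_j$ be empty. Take all sets $G\cup B_j$, where $G$ is the intersection of $[0,\kappa_0)$ with a finite union of rational intervals.

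The interval $[0,\kappa_0)$ is free. Suppose that a non-null subset of $[\kappa_0,\beta_0)$ were free. Every initial segment of an i.i.d. sample from it would be shattered, so the first two points would lie together in infinitely many $B_j$. This has probability zero, since $\sum j^{-2}<\infty$. No non-null subset of $[\beta_0,1)$ is free. Thus $\kappa=\kappa_0$.

A single bracket shows that $\beta\le\beta_0$. Consider any finite cover by brackets; their endpoints may be taken to be indicators. Form the partition generated by these endpoints and the intervals $[0,\kappa_0)$ and $[\kappa_0,\beta_0)$. Say that a set *divides* a cell if it and its complement both meet the cell in non-null sets.

Some $G$ divides all non-null cells in $[0,\kappa_0)$: use short intervals about one density point of each. For a non-null cell $P\subset[\kappa_0,\beta_0)$, the second Borel–Cantelli lemma shows that the sum of $1/j$ over those $j$ with $\mu(P\cap B_j)=0$ is finite. There are finitely many cells, so infinitely many $B_j$ meet all of them in non-null sets. When $j$ is large, such a $B_j$ divides all of them. A bracket of the cover that contains this $G\cup B_j$ has width at least $\beta_0$. ∎

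With $\kappa_0=0$ and $\beta_0=1$, both extremes in Smythe's question occur for the same class and the same marginal. Every absolutely regular design gives $C=0$. A reversible Markov chain with spectral gap arbitrarily close to one gives $M_n=\sum_{k\le n}X_k^+$ for all $n$, almost surely.

## References

[1] Adams, T. M. and Nobel, A. B. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* **38** 1345–1367.

[2] Adams, T. M. and Nobel, A. B. (2012). Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli* **18** 1310–1319.

[3] Adams, T. M. and Nobel, A. B. (2013). A counterexample concerning the extension of uniform strong laws to ergodic processes. In *From Probability to Statistics and Back*, IMS Collections **9** 1–4.

[4] Blum, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.* **26** 527–529.

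[5] Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* **2** 107–144.

[6] Cascales, B. and Rodríguez, J. (2005). The Birkhoff integral and the property of Bourgain. *Math. Ann.* **331** 259–279.

[7] Csáki, P. and Fischer, J. (1963). On the general notion of maximal correlation. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* **8** 27–51.

[8] DeHardt, J. (1971). Generalizations of the Glivenko–Cantelli theorem. *Ann. Math. Statist.* **42** 2050–2055.

[9] Elker, J., Pollard, D. and Stute, W. (1979). Glivenko–Cantelli theorems for classes of convex sets. *Adv. Appl. Probab.* **11** 820–833.

[10] Kingman, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B* **30** 499–510.

[11] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

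[12] Nobel, A. B. (1995). A counterexample concerning uniform ergodic theorems for a class of functions. *Statist. Probab. Lett.* **24** 165–168.

[13] Nobel, A. B. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* **17** 169–172.

[14] Smythe, R. T. (1980). Maxima of partial sums and a monotone regression estimator. *Ann. Probab.* **8** 630–635.

[15] Talagrand, M. (1987). The Glivenko–Cantelli problem. *Ann. Probab.* **15** 837–870.

[16] van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* **155** 911–934.

[17] Vapnik, V. N. (1998). *Statistical Learning Theory.* Wiley, New York.

[18] Wright, F. T. (1981). The empirical discrepancy over lower layers and a related law of large numbers. *Ann. Probab.* **9** 323–329.
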